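# Adversarial Trainability from Last-Layer Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training can return a constant classifier even when the network can represent a robust one. Using a surrogate loss and assuming that the weights stay Gaussian, Kumano, Kera, and Yamasaki predicted that depth makes training fail and that width or shortcuts prevent the failure. We prove such a separation for the exact worst-case loss and unlimited training time, when the output layer starts at or near zero. Consider $n$ Gaussian inputs and $\ell_2$ perturbations of radius $r$, and ignore logarithmic factors. In any architecture whose last hidden layer has width $N\lesssim nr^2$, adversarial training never leaves a zero output layer, however many parameters the other layers have. Residual ReLU networks attain this threshold, with no loss from depth. Vanilla ReLU networks of depth $L$ still collapse, in finite time and permanently, up to width $nr^2\sqrt L$. This range includes widths at which standard training of the same network succeeds.

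## 1 Introduction

Adversarial training is harder to run to completion than standard training. Madry et al. [2] observed that small networks converge to a constant prediction. Dong et al. [3] found that the same method fails on random labels, even for a network that another method trains to robust interpolation. Representational power therefore does not determine adversarial trainability.

Kumano, Kera, and Yamasaki [1] studied this question through mean field theory. They concluded that deep and narrow networks without shortcuts (vanilla networks) are not adversarially trainable, that residual networks are, and that width preserves capacity. Their derivation replaces the adversarial loss with a function of the weight variance, assumes that the weights remain independent Gaussians, and covers the early stage of training.

In this study, we analyze the exact loss for all time, with the hidden layers and the output layer trained together. The output layer starts at zero, as in Fixup initialization [4], or near zero. We obtain the following results, stated here without logarithmic factors.

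**A width requirement for every architecture.** For $n$ inputs from a concentrated distribution, training cannot leave a zero output layer unless the last hidden layer has width $N\gtrsim nr^2$ (Thm 4.3). The constant does not depend on depth, parameter count, weight size, or smoothness.

**Depth degrades capacity.** To any inverse-polynomial accuracy, the features of a random vanilla network lie in a subspace of dimension $N/\sqrt L$ (Thm 5.2).

**Vanilla networks are not adversarially trainable.** For $N\lesssim nr^2\sqrt L$, the output layer reaches exactly zero in finite time and stays there (Thm 5.3). This happens even when the infimum of the loss is zero.

**Shortcuts and width restore trainability.** Residual networks reach zero robust training error once $N\gtrsim nr^2+n^2\,\mathrm{poly}(L)$. This matches the universal requirement when the first term dominates. Vanilla networks succeed with a further factor $\mathrm{poly}(L)$ in width (Thm 5.4).

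## 2 Related work

**Mean field theory.** Signal propagation in random networks was related to trainability in [5, 6]. For ReLU, it is governed by the arc-cosine kernel [7], under which correlations approach one at rate $L^{-2}$ [8]. Products of random matrices lose effective rank [9], as do deep networks [10]. We bound this loss for the nonlinear feature map and turn it into an obstruction to adversarial training.

**Adversarial training.** Gao et al. [11] proved convergence to the best robust loss near initialization. Their guarantee of a small loss needs width exponential in the input dimension. Zhang et al. [12] obtained polynomial width for two-layer networks on separated data. Neither work gives a matching lower bound. The closest negative result is by Liu et al. [13], who showed that linear models are driven to a constant classifier under a sufficiently large perturbation budget. We use the same nonsmoothness at the origin, and determine when it traps nonlinear networks that can fit the data robustly.

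**Laws of robustness.** Bubeck and Sellke [14] combined isoperimetry with a covering argument to show that smooth interpolation in dimension $d$ needs about $nd$ polynomially bounded parameters. Later work treats random features [15], stable classifiers [16], and two-layer networks with arbitrary weights [17]. Our bound also uses isoperimetry and covering. It concerns training, counts only the last layer, and allows arbitrary measurable features.

## 3 Preliminaries

### 3.1 Setting

A network is $f(x)=a^\top\psi_\theta(x)$, with *head* $a\in\mathbb R^N$ and *body* $\psi_\theta:\mathbb R^d\to\mathbb R^N$. The initial body $\psi:=\psi_{\theta_0}$ is independent of the data. The inputs $x_1,\dots,x_n$ are i.i.d. The labels $y_i\in\{\pm1\}$ are fixed and satisfy $\sum_iy_i=0$, which covers a random balanced labeling. Let $B_i$ be the closed ball of radius $r$ around $x_i$. We write $\gamma:=\mathcal N(0,I_d)$ and $\phi(t):=\max(t,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

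**Definition 3.1 (Vanilla and residual networks).** Let $x^{(0)}:=P^{\rm in}x$ and $h^{(l)}:=W^{(l)}x^{(l-1)}+b^{(l)}$ for $1\le l\le L$, with $W^{(l)}\in\mathbb R^{N\times N}$. The body is $\psi_\theta(x):=x^{(L)}$.

- In a *vanilla* network, $x^{(l)}:=\phi(h^{(l)})$ and $W^{(l)}_{ij}\sim\mathcal N(0,2/N)$.
- In a *residual* network, layer $L$ is a vanilla layer. For $l<L$, $x^{(l)}:=x^{(l-1)}+P^{(l)}\phi(h^{(l)})$ and $W^{(l)}_{ij}\sim\mathcal N(0,\sigma_w^2/N)$, where $\sigma_w:=1/(200L)$.

As in [1], the matrices $P^{\rm in}$ and $P^{(l)}$ are frozen, with $\mathcal N(0,1/d)$ and $\mathcal N(0,1/N)$ entries. All entries are independent. The biases start at zero, and the vector $\theta$ collects all weights and biases.

### 3.2 Background

**Adversarial training.** With $\ell(t):=\ln(1+e^{-t})$, the objectives of [2] and [1] are, respectively,

$$\mathcal L_{\max}:=\frac1n\sum_i\max_{x\in B_i}\ell(y_if(x)),\qquad \mathcal L_{\rm pen}:=\frac1n\sum_i\Big[\ell(y_if(x_i))+\max_{x\in B_i}|f(x)-f(x_i)|\Big].$$

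We write $\mathcal L$ for either one. Both are convex in $a$ and equal $\ln2$ at $a=0$. Since $\ell$ is 1-Lipschitz, $\mathcal L_{\rm pen}\ge\mathcal L_{\max}$. Standard training is the case $r=0$.

**Gradient flow.** *Training* means any absolutely continuous solution of $(\dot a,\dot\theta)\in-\partial\mathcal L(a,\theta)$ with $\theta(0)=\theta_0$, where $\partial$ is the Clarke subdifferential. For the networks of Defn 3.1, $\mathcal L$ is locally Lipschitz and definable in an o-minimal structure. By [18], every solution then satisfies

$$\frac{d\mathcal L}{dt}=-\|(\dot a,\dot\theta)\|^2\quad\text{for almost every }t.\tag{1}$$

**Definition 3.2 (Collapse and success).** Training *collapses* if $\mathcal L\ge\ln2$ at all times and $a(t)=0$ for all large $t$. Training on $\mathcal L_{\max}$ *succeeds* if $\mathcal L_{\max}\le1/(4n)$ for all $t\ge1$. Training on $\mathcal L_{\rm pen}$ *succeeds* if $\mathcal L_{\rm pen}\le(\ln d)^{-1/2}$ for all $t\ge1$.

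Success gives robust training error zero in the first case and $o(1)$ in the second.

## 4 Theoretical framework

### 4.1 Limitations of existing approaches

**Variance-based dynamics.** The surrogate loss in [1] depends on the parameters only through the weight variance. It does not record whether the head can separate the perturbed examples.

**Additive errors.** A covering argument as in [14] controls a network up to a small additive error. This does not exclude a weak descent direction, which training could amplify. A statement for all time needs the exact sign of the slope in every direction of the head, including directions in which the features are badly conditioned.

### 4.2 Proposed framework

Our order parameter is the mean worst-case margin

$$\mathcal M(f):=\frac1n\sum_i\inf_{x\in B_i}y_if(x).$$

Because the labels are balanced, adding a constant to $f$ does not change $\mathcal M(f)$.

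**Lemma 4.1 (Collapse criterion).** *Let $\varrho\ge0$, and suppose that $\mathcal M(a^\top\psi)\le-\varrho\|a\|$ for all $a$. Let $R,\Lambda>0$. For $x\in\bigcup_iB_i$ and $\|\theta-\theta_0\|\le R$, suppose that $\psi_\theta(x)$ is continuous in $x$, is $\Lambda$-Lipschitz in $\theta$, and has norm at most $\Psi$.*

*(a) If $a(0)=0$, then no parameter ever moves.*

*(b) If $\varrho\ge2\Lambda R$ and $\|a(0)\|^2<\varrho R/(6\Lambda)$, then training collapses by time $4\|a(0)\|/\varrho$, and $\|\theta(t)-\theta_0\|<R$ for all $t$.*

*(c) If $\varrho\ge2\Lambda R$, consider stochastic subgradient descent with uniformly sampled examples and deterministic step sizes $\eta_k$. The probability that it ever reaches a loss below $\ln2$ is at most $6\Lambda(\|a(0)\|^2+9\Psi^2\sum_k\eta_k^2)/(\varrho R)$.*

The next theorem verifies the margin condition for all bodies. It uses one property of the input distribution $\mu$, which may live on any separable metric space.

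**Assumption 4.2.** Any two Borel sets $S,S'$ at distance at least $r$ satisfy $\mu(S)\mu(S')\le e^{-\kappa}$.

The Gaussian $\gamma$ satisfies this with $\kappa=r^2/4$ [19]. We measure the spread of a function by

$$s_p(f):=\sup\{u\ge0:\ \mu(|f-b|\ge u)\ge e^{-p}\text{ for every }b\in\mathbb R\}.$$

**Theorem 4.3 (Universal margin bound).** *There is an absolute constant $C_0$ with the following property. Suppose that Asm 4.2 holds, $\psi$ is any Borel map into $\mathbb R^N$, and $p$ is an integer such that*

$$p\ge C_0\ln(2nN),\qquad \kappa\ge C_0\,p\ln(2N),\qquad np\ge C_0N.$$

*Then, with probability at least $1-e^{-p}$, every head $a$ and every balanced labeling satisfy*

$$\mathcal M(a^\top\psi)\le-\tfrac1{10}\,s_p(a^\top\psi)\le0.$$

For Gaussian inputs, such a $p$ exists whenever, for an absolute constant $C$,

$$r\ge C\ln(2nN)\qquad\text{and}\qquad N\le\frac{nr^2}{C\ln(2N)}.\tag{2}$$

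By Lemma 4.1(a), **under (2), adversarial training from a zero head never starts, whatever the architecture.** The proofs are in Appxs. A and B.

**Broader applicability.** The body may be convolutional, attention-based, or pretrained on independent data. The obstruction does depend on the loss. The KL penalty of TRADES [20] is $O(\|a\|^2)$ and does not affect the slope at $a=0$. This is consistent with the observation in [3] that TRADES fits random labels when the method of [2] does not.

## 5 Analysis of adversarial training

We now consider the networks of Defn 3.1. Put $\lambda:=\ln d$ and $Q:=L\lambda$. The proofs are in Appxs. C–E.

**Assumption 5.1.** The inputs follow $\gamma$. For a fixed constant $B$, we have $n\le d^B$ and $dQ^{10}\le N\le d^B$.

"With high probability" (w.h.p.) refers to the data and the initial body as $d\to\infty$. The depth may grow with $d$.

### 5.1 Degradation of network capacity

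**Theorem 5.2 (Effective width of vanilla networks).** *Consider a vanilla network under Asm 5.1. For every $A>0$ there is $C=C(A,B)$ such that, w.h.p., some subspace $E\subset\mathbb R^N$ determined by the initial body satisfies*

$$\dim E\le\frac{C\lambda^{3/4}N}{\sqrt L},\qquad \gamma\{x:\operatorname{dist}(\psi(x),E)>d^{-A}\}\le d^{-A}.$$

The exponent comes from two competing terms. In a late layer, only about $N/L$ neurons switch between typical inputs, so the last $m$ layers add about $mN/L$ directions. The linear part of those layers preserves only about $N/m$ directions. The sum is smallest at $m\approx\sqrt L$.

### 5.2 Vanilla networks collapse in a wider range

Thms 4.3 and 5.2 control the heads whose output varies on typical inputs. The remaining heads have nearly constant output, and approximation alone does not determine the sign of their margin. We show that the adversary defeats such a head by switching a neuron that typical inputs almost never switch.

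**Theorem 5.3 (Collapse of adversarial training).** *Suppose that Asm 5.1 holds, $Q^2\le r\le\sqrt d/4$, and*

$$N\le\begin{cases}nr^2\sqrt L/\lambda^2&\text{(vanilla)},\\ nr^2/\lambda^2&\text{(residual)}.\end{cases}$$

*There is $C=C(B)$ such that, w.h.p., $\mathcal M(a^\top\psi)\le-d^{-C}\|a\|$ for all $a$, and training on either loss collapses from every head with $\|a(0)\|\le d^{-C}$.*

The body moves by less than one in Euclidean norm, so the weight variance is essentially unchanged. The gradients of the hidden layers vanish because the head becomes zero. This mechanism differs from the weight decay considered in [1].

The network can nevertheless represent a solution. If $r=o(\sqrt d)$, then w.h.p. the function

$$\phi(x_i^\top x/d-\tfrac13)-\phi(x_i^\top x/d-\tfrac23)$$

equals $1/3$ on $B_i$ and zero on the other balls. Since $P^{\rm in}$ is injective, either architecture can compute all these functions when $N\ge2n$. Both losses then have infimum zero.

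### 5.3 Shortcuts and width restore trainability

**Theorem 5.4 (Success of adversarial training).** *Suppose that Asm 5.1 holds, $0\le r\le\sqrt d\,Q^{-12}$, and*

$$N\ge\begin{cases}Q^{40}nr^2+Q^{40}n^2&\text{(vanilla)},\\ \lambda^6nr^2+Q^{40}n^2&\text{(residual)}.\end{cases}$$

*Then, w.h.p., training on either loss succeeds from every head with $\|a(0)\|\le N^{-1/2}$.*

Combining the last two theorems gives the separation.

**Corollary 5.5 (Separation between vanilla and residual networks).** *Suppose that Asm 5.1 holds, $Q^{40}n\le r^2\le dQ^{-24}$, and*

$$2\lambda^6\le\frac N{nr^2}\le\frac{\sqrt L}{\lambda^2}.$$

*Then, w.h.p., from every head of norm at most $d^{-C(B)}$:*

1. *adversarial training of the vanilla network collapses;*
2. *standard training of the same vanilla network succeeds;*
3. *adversarial training of the residual network of the same width and depth succeeds.*

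For example, the hypotheses hold for $n\asymp d^{1/2}$, $r^2=d^{0.9}$, $L\asymp d^{1/300}$, and $N\asymp nr^2L^{1/4}$. In this regime, up to logarithms, **the critical width is $nr^2$ with shortcuts and at least $nr^2\sqrt L$ without them.**

## 6 Limitations

The collapse results need a zero or polynomially small head. They also apply to a head of any size that is first trained alone, because under Thm 5.3 it then reaches zero in finite time. We do not prove collapse under joint training from a head of norm one.

The output layer in [1] is frozen and ours is trained, so we establish their qualitative prediction in a different setting. The inner maximization is exact, and we do not analyze approximate attacks. The Gaussian results concern $\ell_2$ perturbations and memorization, and do not cover data with a robust class structure. The residual branches start with a small variance. The depth exponent for vanilla networks is only located between $1/2$ and $40$. All results in Sec. 5 are asymptotic and give no numerical thresholds at practical sizes.

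## 7 Conclusions

Whether adversarial training can leave a zero head is decided by the worst-case margin of the initial features. For concentrated inputs, this forces a last-layer width of about $nr^2$ in every architecture. Residual networks meet the requirement. Vanilla networks lose effective width as they get deeper, and collapse at widths where both standard training and residual networks succeed.

## A Derivation of Lemma 4.1

For $\|\theta-\theta_0\|<R$, every $(v_a,v_\theta)\in\partial\mathcal L(a,\theta)$ and every $a'$ satisfy

$$v_a^\top(a-a')\ge\mathcal L(a,\theta)-\mathcal L(a',\theta),\qquad\|v_\theta\|\le3\Lambda\|a\|.\tag{A1}$$

At points of differentiability, these follow from convexity in $a$ and the Lipschitz bound. They pass to limits and convex combinations. Since $\ell(t)\ge\ln2-t/2$,

$$\mathcal L(a,\theta)\ge\ln2-\tfrac12\mathcal M(a^\top\psi_\theta)\ge\ln2+\tfrac12\big(\varrho-\Lambda\|\theta-\theta_0\|\big)\|a\|.\tag{A2}$$

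**(a)** By (A1) with $a'=0$ and (A2), the quantity $u:=\|a\|^2+\|\theta-\theta_0\|^2$ satisfies $\dot u\le4\Lambda u$ inside the ball. Since $u(0)=0$, Grönwall's inequality gives $u\equiv0$.

**(b)** Inside the ball, $\mathcal L\ge\ln2+\varrho\|a\|/4$. Hence $\frac12\frac d{dt}\|a\|^2\le-\varrho\|a\|/4$, and

$$\|a(t)\|\le\max(\|a(0)\|-\varrho t/4,\,0).$$

The body travels at most $3\Lambda\int\|a\|\,dt\le6\Lambda\|a(0)\|^2/\varrho<R$, so it never leaves the ball.

**(c)** The inequalities (A1) hold for each example separately, and $\|v_a\|\le3\Psi$. Before the exit time $K$ from the open ball,

$$\mathbb E\big[\|a_{k+1}\|^2\mid\text{past}\big]\le\|a_k\|^2-\tfrac12\eta_k\varrho\|a_k\|+9\Psi^2\eta_k^2.$$

Thus $\mathbb E\sum_{k<K}\eta_k\|a_k\|\le2(\|a(0)\|^2+9\Psi^2\sum_k\eta_k^2)/\varrho$. An exit requires $3\Lambda\sum_{k<K}\eta_k\|a_k\|\ge R$, and Markov's inequality gives the claim. ∎

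## B Derivation of Thm 4.3

### B.1 Preliminary

For functions, $\|\cdot\|_q$ denotes the $L^q$ norm. If $U$ is a finite-dimensional space of square-integrable functions, expansion in an orthonormal basis gives

$$\mathbb E\sup\{u(x)^2:u\in U,\ \|u\|_2\le1\}\le\dim U.\tag{A3}$$

The next lemma makes any function space well conditioned by damping it on a very small set. Its variational proof adapts the constructions of Kent and Tyler [21] and Forster [22] to $L^{2p}$.

**Lemma B.1.** *Let $V$ be a space of Borel functions of dimension at most $D$, and let $p\ge1$ be an integer. There is a Borel function $w$ with values in $[0,1]$ such that*

$$\mu(w<1)\le(2D+3)e^{-2p},\qquad\sup|wf|\le e\sqrt D\,\|wf\|_{2p}\quad\text{for all }f\in V.$$

*Proof.* Put $\delta:=e^{-2p}$. First delete a set of measure at most $\delta$ so that all functions in $V$ are bounded on the remaining set $X$. If some nonzero $f\in V|_X$ has $\mu(X\cap\{f\ne0\})\le2\delta$, delete $\{f\ne0\}$ from $X$, and repeat. Each deletion lowers $\dim V|_X$, so there are at most $D$ of them. Set $w:=0$ outside $X$. If $V|_X=\{0\}$, set $w:=1$ on $X$ and stop.

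Otherwise, let $\Phi:X\to\mathbb R^m$ list a basis of $V|_X$. By Fatou's lemma, the sets of unit vectors $v$ with $\mu(|v^\top\Phi|>u)>2\delta$ are open. They increase to the whole sphere as $u\downarrow0$. By compactness, one $u>0$ works for all $v$.

For positive definite $A$ with eigenvalues $\alpha_1\ge\dots\ge\alpha_m$, define

$$F(A):=\frac m{p\delta}\int_X\ln\big(1+(\Phi^\top A\Phi)^p\big)\,d\mu-\ln\det A\ \ge\ 2m\max\big(0,\ln(u^2\alpha_1)\big)-\sum_k\ln\alpha_k.$$

The lower bound diverges as $\alpha_1\to\infty$ or $\alpha_m\to0$, so $F$ has a minimizer $A$. Put $\xi:=A^{1/2}\Phi$ and $\hat\xi:=\xi/\|\xi\|$, and define a measure on $X$ by $d\nu:=\|\xi\|^{2p}(1+\|\xi\|^{2p})^{-1}d\mu$. The first-order condition is

$$\int\hat\xi\hat\xi^\top d\nu=\frac\delta mI.$$

Taking traces gives $\nu(X)=\delta$, and hence $\mu(\|\xi\|>1)\le2\delta$. Set $w:=\min(1,1/\|\xi\|)$ on $X$. If $f=v^\top\xi$ on $X$ with $\|v\|=1$, then $|wf|\le1$. Moreover, Jensen's inequality gives

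$$\|wf\|_{2p}^{2p}\ge\int(v^\top\hat\xi)^{2p}\,d\nu\ge\delta\,m^{-p}.\qquad∎$$

### B.2 Main derivation

Apply Lemma B.1 to $V:=\operatorname{span}(1,\psi_1,\dots,\psi_N)$ with $D:=N+1$. Put

$$T:=e\sqrt D,\qquad G:=\{w=1\},\qquad\tau:=10^{-3},\qquad\Sigma:=\{g\in wV:\|g\|_{2p}=1\}.$$

We construct three events, none of which involves the labels.

**Event 1: all inputs lie in $G$.** This fails with probability at most $n(2D+3)e^{-2p}$.

**Event 2: most balls meet the level sets.** Take a $1/(100T)$-net of $\Sigma$ in $L^{2p}$ with at most $(300T)^D$ elements. It is a $0.01$-net in the supremum norm. For each net element $g_0$, consider

$$S^+(g_0):=\{g_0\ge0.49\},\qquad S^0(g_0):=G\cap\{g_0\le0.01\}.$$

Keep those sets whose measure is at least $T^{-2p}/4$. By Asm 4.2, a random ball misses a given kept set with probability at most $4T^{2p}e^{-\kappa}\le e^{-\kappa/2}$. The event is that every kept set is missed by fewer than $\tau n$ balls. For large $C_0$, it fails with probability at most

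$$2(300T)^D\,2^n\,e^{-\tau n\kappa/2}\le e^{-2p}.$$

**Event 3: few inputs cannot carry a large margin.** We apply the Hadamard-power argument of Latała and Nayar [23] to products over several inputs. Fix $I\subset\{1,\dots,n\}$ with $|I|=m$. The function $\prod_{i\in I}g(x_i)^p$ is a homogeneous polynomial of degree $mp$ in the coefficients of $g$. These functions therefore span a space of dimension at most

$$\binom{D+mp-1}{mp}\le\Big(e\big(1+\tfrac D{mp}\big)\Big)^{mp}.$$

For $g\in\Sigma$, each has $L^2$ norm one. Apply (A3), Markov's inequality, and a union bound over $I$. Except with probability $\sum_{m\ge1}n^me^{-2pm}\le2ne^{-2p}$,

$$\prod_{i\in I}|g(x_i)|^{2p}\le\Big(e^3\big(1+\tfrac D{mp}\big)\Big)^{mp}\quad\text{for all }I\text{ and all }g\in\Sigma.$$

The $m$-th largest value of $|g(x_i)|$ is then at most $5(1+\sqrt{D/(mp)})$. Since $D\le\tau np$, summing over $m$ gives

$$\sum_{i\in I}|g(x_i)|\le25\tau n\quad\text{whenever }|I|\le2\tau n.\tag{A4}$$

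The three events hold together with probability at least $1-e^{-p}$.

**Conclusion.** Let $f\in V$. Subtract a median of $f$, which changes neither $\mathcal M(f)$ nor $s_p(f)$, and put $g:=wf$. Since $\mu(G^c)\le e^{-p}/2$,

$$\|g\|_{2p}\ge s_p(f)\,(e^{-p}/2)^{1/(2p)}\ge s_p(f)/2.$$

It suffices to prove $\mathcal M(f)\le-\|g\|_{2p}/5$. If $g=0$, this holds because every $f(x_i)$ is zero. Otherwise, rescale so that $g\in\Sigma$.

Since $1\le2^{-2p}+T^{2p}\mu(|g|\ge\frac12)$, one of the sets $\{\pm g\ge\frac12\}$ has measure at least $T^{-2p}/4$. Replacing $(f,y)$ with $(-f,-y)$ if necessary, assume that it is $\{g\ge\frac12\}$. Let $g_0$ be a net element within $0.01$ of $g$. Then:

- $S^+(g_0)$ contains $\{g\ge\frac12\}$, so it is kept. On this set, $f\ge g\ge0.48$.
- $S^0(g_0)$ contains $G\cap\{f\le0\}$, so it is kept. On this set, $f=g\le0.02$.

Fewer than $2\tau n$ balls miss one of these two sets. For those balls, evaluate $f$ at the center and use (A4). In every other ball, choose a point of $S^+(g_0)$ if $y_i=-1$ and a point of $S^0(g_0)$ if $y_i=1$. We obtain

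$$\mathcal M(f)\le-0.48\,(\tfrac12-2\tau)+0.01+25\tau\le-\tfrac15.\qquad∎$$

## C Properties of random networks

From here on, $C$ and $c$ denote positive constants that may depend on $B$. We use standard concentration, net, and Gaussian comparison inequalities from [24]. Put

$$z_l:=x^{(l)}/\sqrt N,\qquad z:=z_{L-1},\qquad\mathcal S:=\{x:\sqrt d/2\le\|x\|\le2\sqrt d\}.$$

A hat denotes normalization to unit length, with $\hat0:=0$. The last layer is $h^{(L)}_j=\sqrt2\,g_j^\top z$, where the $g_j$ are independent standard Gaussian vectors. When we condition on earlier layers, we use only the parts of the following lemma that concern those layers.

**Lemma C.1.** *Let $(H,\Delta):=(Q^9,c/L^2)$ for vanilla networks and $(H,\Delta):=(2,1/4)$ for residual networks. Under Asm 5.1, the following hold w.h.p. for all nonzero $x,x'$.*

- **(P1)** $\frac12\le\sqrt d\,\|z_l(x)\|/\|x\|\le2$ *for $l<L$, and $\|W^{(L)}\|\le C$.*
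- **(P2)** *If $|\hat x^\top\hat x'|\le\frac12$, then $|\hat z(x)^\top\hat z(x')|\le1-\Delta$.*
- **(P3)** *The map $z$ is $H/\sqrt d$-Lipschitz, and each $h^{(l)}$ is $Q^9\sqrt{N/d}$-Lipschitz.*
- **(P4)** *For $x\in\mathcal S$, the map $\theta\mapsto\psi_\theta(x)$ is $Q^9\sqrt N$-Lipschitz on $\|\theta-\theta_0\|\le Q^{-15}$.*
- **(P5)** *In a vanilla network, $\|\hat z_l(x)-\hat z_l(x')\|\le C/l$ for $1\le l<L$.*

*Proof.* W.h.p., the singular values of $\sqrt{d/N}\,P^{\rm in}$ are $1+O(Q^{-5})$, and $\|W^{(L)}\|\le C$.

**Residual.** W.h.p., $\|P^{(l)}\|\le3$ and $\|W^{(l)}\|\le3\sigma_w$ for $l<L$. Each branch is then $0.045/L$-Lipschitz and vanishes at zero. Hence $\|x^{(l)}-x^{(0)}\|\le0.05\|x^{(0)}\|$ for $l<L$, and (P1)–(P3) follow. After a parameter change of size $Q^{-15}$, any composition of residual blocks is still 2-Lipschitz. This gives (P4).

**Vanilla.** Fix a $Q^{-15}\sqrt d$-net of $\mathcal S$ with at most $e^{Cd\ln Q}$ points. Each estimate below fails with probability at most $e^{-cNQ^{-8}}$. Since $N\ge dQ^{10}$, all of them hold w.h.p. for all pairs of net points.

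*Forward propagation.* Given the earlier layers, an inner product at layer $l$ is an average of $N$ independent subexponential variables. Its mean is the product of the previous norms times $\mathcal K(\rho)$, where $\rho$ is the previous cosine and [7]

$$\mathcal K(\cos\vartheta)=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi.$$

Bernstein's inequality gives an error of at most $Q^{-4}$ per layer, relative to the product of norms. The map $\mathcal K$ is 1-Lipschitz. On the net, norms are therefore preserved up to a factor $1+o(1)$, and the cosine at layer $l$ is $\mathcal K^{\circ l}(\hat x^\top\hat x')+o(L^{-2})$.

The function $(1-\mathcal K(\rho))^{-1/2}-(1-\rho)^{-1/2}$ is continuous and positive on $[-1,1)$, and has a finite positive limit at $1$. Thus $1-\mathcal K^{\circ l}(\rho)\le C/l^2$ for all $\rho$, and $1-\mathcal K^{\circ l}(\rho)\ge c/(l+1)^2$ for $\rho\le\frac12$. Cosines after a ReLU layer are nonnegative. This proves (P1), (P2), and (P5) on the net, with room to spare.

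*Stability.* We follow the sparse-perturbation argument of Allen-Zhu, Li, and Song [25]. Fix a net point, let $D_l$ be its diagonal activation matrices, and put

$$J_{k,l}:=W^{(k)}D_{k-1}\cdots D_{l+1}W^{(l+1)},\qquad s:=\lfloor N/Q^3\rfloor.$$

Fix unit vectors $u,v$. Except with probability $CLe^{-cN/L^2}$, each factor $DW$ increases the squared norm of the propagated vector $v$ by a factor of at most $1+1/L$, and $|u^\top J_{k,l}v|\le1/(8L)$. A union bound over $\frac14$-nets of $s$-sparse unit vectors shows that every $s\times s$ submatrix of every $J_{k,l}$ has norm at most $1/(4L)$. Splitting into blocks gives $\|J_{k,l}\|\le Q^3$.

Now add to each $D_l$ a diagonal matrix with at most $s$ nonzero entries, all in $[-1,1]$. Expanding the product in these additions bounds its norm by

$$Q^3+\sum_{m\ge1}L^mQ^6(4L)^{1-m}\le Q^7.$$

If each weight matrix also changes by at most $Q^{-15}$ in norm, a second expansion gives the bound $Q^7\sum_{m\ge0}(LQ^{-8})^m\le2Q^7$.

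Consider two configurations $(x',\theta')$ and $(x'',\theta'')$, with inputs within $Q^{-15}\sqrt d$ of the net point and parameters within $Q^{-15}$ of $\theta_0$. We show by induction on $k$ that

$$\|h'^{(k)}-h''^{(k)}\|\le Q^9\sqrt N\,\big(\|\theta'-\theta''\|+\|x'-x''\|/\sqrt d\big),\tag{A5}$$

and that each configuration changes at most $s/2$ signs in layer $k$.

For $l<k$, write $\phi(h'^{(l)})-\phi(h''^{(l)})=D_l'(h'^{(l)}-h''^{(l)})$, with $D'_l$ diagonal and entries in $[0,1]$. By the induction hypothesis, $D'_l$ can be chosen to differ from $D_l$ in at most $s$ entries, and the earlier activations have norm at most $C\sqrt N$. Telescoping over layers with the bound $2Q^7$ gives (A5).

Compare a configuration with the net point at $\theta_0$. By (A5), at most $4NQ^{-4}$ pre-activations move by $Q^{-4}$ or more. By Chernoff's bound, at most $CNQ^{-4}$ start within $Q^{-4}$ of zero. The total is below $s/2$, which closes the induction.

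Inequality (A5) gives (P4) and, by positive homogeneity at $\theta_0$, (P3). Moving to the nearest net point changes $z_l$ by at most $Q^{-6}$. This extends (P1), (P2), and (P5) to $\mathcal S$, and homogeneity extends them to all nonzero inputs. ∎

## D Derivation of Thms 5.2 and 5.3

### D.1 Proof of Thm 5.2

If $L\le C^2\lambda^{3/2}$, take $E:=\mathbb R^N$. Otherwise, for a large $C_1=C_1(A,B)$, set

$$m:=\lceil\sqrt L\,\lambda^{1/4}\rceil,\qquad k:=\lceil C_1N\lambda/m\rceil+1.$$

If $C$ is large in terms of $C_1$, then $m\le L/2$ and $k\le N$. Fix a reference input $x_0\ne0$ with activation matrices $D_l$.

**Few neurons switch.** For $l>L-m$, write the rows of $W^{(l)}$ as $\sqrt{2/N}\,g_{l,j}^\top$, and put

$$S_l:=\{j:|g_{l,j}^\top\hat z_{l-1}(x_0)|\le C_1\sqrt\lambda/L\}.$$

By Chernoff's bound, w.h.p. $|S_l|\le2C_1N\sqrt\lambda/L$ for all these layers. If a neuron $j\notin S_l$ has different signs at $x$ and $x_0$, then

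$$|g_{l,j}^\top(\hat z_{l-1}(x)-\hat z_{l-1}(x_0))|\ge C_1\sqrt\lambda/L.$$

By (P5), this has conditional probability at most $2d^{-cC_1^2}$. By Fubini's theorem and Markov's inequality, w.h.p. the inputs at which any such neuron switches have $\gamma$-measure at most $d^{-A}/2$.

For every other input, $x^{(l)}=D_lW^{(l)}x^{(l-1)}+\xi_l$, where $\xi_l$ is supported on $S_l$. Therefore

$$\psi(x)\in Jx^{(L-m)}+E_1,\qquad J:=D_LW^{(L)}\cdots D_{L-m+1}W^{(L-m+1)},$$

where the subspace $E_1$ does not depend on $x$ and has dimension at most $\sum_l|S_l|$.

**The linear part has low rank.** Let $Y\in\mathbb R^{N\times k}$ be determined by the layers before $l$. Expand $\det(Y^\top W^{(l)\top}D_lW^{(l)}Y)$ by the Cauchy–Binet formula. Negating a row of $W^{(l)}$ switches its gate and preserves every squared minor (cf. [26]). The conditional mean of the determinant is thus at most

$$2^{-k}\binom Nk\,k!\,\Big(\frac2N\Big)^k\det(Y^\top Y)\le e^{-k(k-1)/(2N)}\det(Y^\top Y).$$

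Iterate over the $m$ layers and sum over all choices of $k$ columns of $J$. The $k$-th singular value of $J$ then satisfies

$$\mathbb E\,\sigma_k(J)^{2k}\le N^ke^{-mk(k-1)/(2N)}.$$

By Markov's inequality, w.h.p. $\sigma_k(J)\le Nd^{-C_1/4}$.

Let $E$ be spanned by $E_1$ and the top $k$ left singular vectors of $J$. Its dimension is at most $CN\lambda^{3/4}/\sqrt L$. For $x\in\mathcal S$ outside the exceptional set, (P1) gives $\operatorname{dist}(\psi(x),E)\le4N^{3/2}d^{-C_1/4}\le d^{-A}$. Finally, $\gamma(\mathcal S^c)\le e^{-cd}$. ∎

### D.2 Heads with nearly constant output

**Lemma D.1.** *Suppose that Asm 5.1 holds and $Q^2\le r\le\sqrt d/4$. For either architecture, there is $A=A(B)$ such that the following holds w.h.p. If $\|a\|=1$, $f=a^\top\psi$, and $\bar f:=\int f\,d\gamma$, then*

$$\|f-\bar f\|_2\le d^{-A}\quad\Longrightarrow\quad\mathcal M(f)\le-\frac1{4n\sqrt N}.$$

*Proof.* Write $h_j:=h^{(L)}_j$ and $\pi_j:=\min\{\gamma(h_j>0),\gamma(h_j<0)\}$. On (P1), almost surely $\gamma(h_j=0)=0$. Choose $j$ with $|a_j|\ge N^{-1/2}$. The events below do not depend on $a$ and hold for all $j$ simultaneously.

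**Step 1: $\pi_j\le N^{-12}$.** Suppose otherwise. For independent $x,x'\sim\gamma$, put $x(s):=x\cos s+x'\sin s$. This process is stationary. Let $t:=\pi/(4m)$, where $m$ is a large fixed integer power of $d$. Let $\mathcal E_j$ be the event, over $(x,x')$, that:

1. $h_j(x(-t))$ and $h_j(x(t))$ have opposite signs;
2. both have absolute value at least $t^{3/2}$;
3. every other pre-activation of the network has the same sign at $x(-t)$, $x$, and $x(t)$.

The signs of $h_j(x)$ and $h_j(x')$ differ with probability at least $\pi_j$. Splitting $[0,\pi/2]$ into $m$ arcs shows that condition 1 has probability at least $\pi_j/m$.

Discard the event, of probability at most $e^{-cd}$, that one of $x,x',x(\pm t)$ lies outside $\mathcal S$. Given the earlier layers, the pre-activations of a layer at a fixed input are independent Gaussians. By (P1), their standard deviation is at least $1/d$. Averaged over the weights, condition 2 therefore fails with probability at most $Ct^{3/2}$. If condition 1 holds and condition 3 fails, (P3) shows that two distinct pre-activations at $x$ have absolute value at most $d^Ct$. This has averaged probability at most $d^Ct^2$. These constants do not depend on $m$. By Markov's inequality, w.h.p.,

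$$\mathbb P_{x,x'}(\mathcal E_j)\ge\pi_j/m-d^Ct^{3/2}-e^{-cd}\ge N^{-12}/(2m).$$

We have $x(-t)+x(t)=2x\cos t$. On $\mathcal E_j$, all neurons except $j$ act linearly on these three points, so

$$|f(x(-t))+f(x(t))-2f(x)\cos t|=|a_j|\min_\pm|h_j(x(\pm t))|\ge N^{-1/2}t^{3/2}.$$

Replacing $f$ with $f-\bar f$ changes the left side by at most $|\bar f|t^2\le C\sqrt Nt^2$. Taking $L^2$ norms gives

$$\|f-\bar f\|_2\ge\tfrac18N^{-1/2}t^{3/2}\sqrt{N^{-12}/(2m)}.$$

This exceeds $d^{-A}$ for large $A$, a contradiction.

**Step 2: every ball reaches both sides of neuron $j$.** Let $U_j$ be the span of $1$, the coordinates of $z$, and the features $\psi_k$ with $k\ne j$. It has dimension at most $2N$ and is independent of $g_j$. By (A3), the set

$$G_j:=\{x\in\mathcal S:|q(x)|\le\sqrt{8N}\,\|q\|_2\text{ for all }q\in U_j\}$$

has measure at least $\frac12$. Draw $M:=\lceil e^{C_2L^2\lambda}\rceil$ independent points from $\gamma(\cdot\mid G_j)$. Except with probability $M^2e^{-cd}\le N^{-2}$, their pairwise cosines have absolute value at most $\frac12$. Here we used $d\ge Q^4$. By (P1) and (P2), their images under $z$ then have norm at most $4$ and are $c/L$-separated.

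By Sudakov's inequality, the maximum of $h_j$ over these points has mean at least $c\sqrt{C_2\lambda}$ with respect to $g_j$. For large $C_2$, Gaussian concentration shows that it is at least $1$ except with probability $N^{-2}$. The same holds for $-h_j$.

A subset of $G_j$ with measure below $1/(4M)$ is missed by the sample with probability at least $\frac12$. Hence, except with probability $O(1/N)$ over the weights,

$$\gamma\big(G_j\cap\{\pm h_j\ge1\}\big)\ge\frac1{4M}\quad\text{for all }j\text{ and both signs}.$$

A data ball misses one such set with probability at most $4Me^{-r^2/4}$. Since $r^2\ge Q^4$, w.h.p. every ball meets all of them.

**Step 3: conclusion.** Let $\sigma\in\{\pm1\}$ satisfy $\gamma(\sigma h_j>0)=\pi_j$. Since $\phi(h)=\phi(-h)+h$,

$$f-\bar f=a_j\phi(\sigma h_j)+q\quad\text{for some }q\in U_j.$$

By Step 1, $\|\phi(\sigma h_j)\|_2\le\|h_j\|_4\,\pi_j^{1/4}\le CN^{-5/2}$, so $\|q\|_2\le N^{-2}$. On $G_j\cap\{\sigma h_j\ge1\}$, it follows that

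$$\operatorname{sign}(a_j)(f-\bar f)\ge\frac1{2\sqrt N}.$$

Choose such a point in one ball whose label is $-\operatorname{sign}(a_j)$, and choose the center of every other ball. By (A3), w.h.p. $|f(x_i)-\bar f|\le\sqrt{dn(N+1)}\,\|f-\bar f\|_2$ for all $i$ and all heads. For large $A$,

$$\mathcal M(f)\le-\frac1{2n\sqrt N}+\sqrt{dn(N+1)}\,d^{-A}\le-\frac1{4n\sqrt N}.\qquad∎$$

### D.3 Proof of Thm 5.3

Take $A$ from Lemma D.1. It remains to bound the margin of unit heads with $\|f-\bar f\|_2>d^{-A}$. There is $A'=A'(B)$ such that these satisfy

$$\gamma(|f-b|\ge d^{-A}/2)\ge d^{-A'}\quad\text{for every }b\in\mathbb R.$$

Indeed, $\|f\|_4\le C\sqrt N$ by (P1). For $|b|\le4C\sqrt N$, apply the Paley–Zygmund inequality to $(f-b)^2$. For larger $|b|$, apply Markov's inequality to $|f|$.

Put $A'':=A+A'+B+1$. For a vanilla network, take $E$ from Thm 5.2 with exponent $A''$. For a residual network, take $E:=\mathbb R^N$. In both cases, the width hypothesis gives $\dim E=o(nr^2/\lambda)$. Let

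$$X:=\{x:\operatorname{dist}(\psi(x),E)\le d^{-A''}\}.$$

W.h.p. all inputs lie in $X$. Conditioned on this, they are i.i.d. from $\mu:=\gamma(\cdot\mid X)$. On the metric space $X$, this measure satisfies Asm 4.2 with $\kappa=r^2/4-\ln4$.

Apply Thm 4.3 on $X$ to the orthogonal projection $\Pi_E\psi$, which has $\dim E$ coordinates, with $p:=\lfloor\kappa/(C_0\ln(2N))\rfloor$. Its hypotheses hold because $p\ge cr^2/\lambda\ge c\lambda^3$. For $\tilde f:=a^\top\Pi_E\psi$ and every $b$,

$$\mu(|\tilde f-b|\ge d^{-A}/4)\ge d^{-A'}-d^{-A''}\ge e^{-p}.$$

Hence $s_p(\tilde f)\ge d^{-A}/4$, and

$$\mathcal M(f)\le\frac1n\sum_i\inf_{B_i\cap X}y_i\tilde f+d^{-A''}\le-\frac{d^{-A}}{40}+d^{-A''}\le-\frac{d^{-A}}{50}.$$

Together with Lemma D.1 and homogeneity in $a$, this gives $\mathcal M(a^\top\psi)\le-\varrho\|a\|$ for all $a$, with $\varrho\ge d^{-C}$. W.h.p. every $B_i$ lies in $\mathcal S$. By (P4), Lemma 4.1(b) applies with $\Lambda:=Q^9\sqrt N$ and $R:=\min\{Q^{-15},\varrho/(2\Lambda)\}$. ∎

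## E Derivation of Thm 5.4

**Lemma E.1.** *Under the hypotheses of Thm 5.4, w.h.p. there is a head $a^*$ such that*

$$\|a^*\|\le Q^2\sqrt{n/N},\qquad|a^{*\top}\psi(x)-y_i|\le C/\lambda\quad\text{for all }i\text{ and all }x\in B_i.$$

*Proof.* Let $Z,Z'$ be standard Gaussians with correlation $\rho$, and put $\chi(u):=\mathbb E[\phi(Z)\cos(uZ)]$. Integration by parts and conditioning on $Z'$ give, respectively,

$$\chi(u)=-\frac{1+O(u^{-2})}{\sqrt{2\pi}\,u^2},\qquad\mathbb E[\cos(\omega Z)\phi(Z')]=e^{-\omega^2(1-\rho^2)/2}\chi(\omega\rho).$$

Set $\omega^2:=C_3\lambda/\Delta$ for a large constant $C_3$, and define

$$\beta_j:=\sum_iy_i\frac{\cos(\omega g_j^\top\hat z(x_i))}{\max(\|z(x_i)\|,1/4)},\qquad a_j^*:=\frac{\beta_j}{\sqrt2\,N\chi(\omega)},\qquad F:=a^{*\top}\psi.$$

Given the weights, $\beta_j$ is a sum of independent terms bounded by $4$. Its mean is zero because the labels are balanced. By Hoeffding's inequality, $\beta_*:=\max_j|\beta_j|$ satisfies $\beta_*^2\le Cn\lambda$ both in mean and w.h.p. This gives the bound on $\|a^*\|$.

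W.h.p., all $\|x_i\|/\sqrt d$ lie in $[0.9,1.1]$, and the pairwise cosines of the inputs have absolute value at most $\frac14$. Condition on such data and on a map $z$ satisfying (P1)–(P3).

**Mean.** With $\rho_k:=\hat z(x_k)^\top\hat z(x)$, the mean over the last layer is

$$\mathbb E_gF(x)=\sum_ky_k\frac{\|z(x)\|}{\|z(x_k)\|}\,e^{-\omega^2(1-\rho_k^2)/2}\,\frac{\chi(\omega\rho_k)}{\chi(\omega)}.$$

Let $x\in B_i$. By (P3), $\|z(x)-z(x_i)\|\le Hr/\sqrt d\le Q^{-3}$, so the term $k=i$ is $y_i+O(1/\lambda)$. By (P2), the other terms have total absolute value at most $Cn\omega^2d^{-C_3/2}\le1/\lambda$.

**Fluctuation.** Let $\varepsilon_j$ be independent standard Gaussians, and let $\Gamma$ be the matrix with rows $g_j^\top$. Given $\Gamma$, the process $\sum_j\varepsilon_j\beta_j\phi(g_j^\top z(x))$ has standard deviation at most $4\beta_*\|\Gamma\|$ on $\mathcal S$. Its increments have standard deviation at most $\beta_*\|\Gamma\|H\|x-x'\|/\sqrt d$.

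Apply the Sudakov–Fernique inequality on each ball and Gaussian concentration across the $n$ balls. The expected supremum of the absolute value of the process is at most $C\beta_*\|\Gamma\|(Hr+\sqrt\lambda)$. Now use Gaussian symmetrization, and average over the conditioning event $\mathcal E$. Since $\mathbb E\|\Gamma\|^2\le CN$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{\bigcup_iB_i}|F-\mathbb E_gF|\Big]\le C\omega^2\sqrt{\frac{n\lambda}N}\,\big(Hr+\sqrt\lambda\big).$$

Under either width hypothesis, the right side is $o(1/\lambda)$. Markov's inequality finishes the proof. ∎

*Proof of Thm 5.4.* As in [11, 12], we compare the trajectory with a fixed good parameter. Define $\bar a$ and $\zeta$ as follows:

- for $\mathcal L_{\max}$, put $\bar a:=2\ln(8n)\,a^*$ and $\zeta:=1/(8n)$;
- for $\mathcal L_{\rm pen}$, put $\bar a:=2(\ln\lambda)\,a^*$ and $\zeta:=\lambda^{-1/2}/2$.

Let $R:=Q^{-15}n^{-1/2}$. If $\|\theta-\theta_0\|\le R$, then (P4) shows that $a^{*\top}\psi_\theta$ is within $Q^{-4}$ of $a^{*\top}\psi$ on the balls. By Lemma E.1, $\mathcal L(\bar a,\theta)\le\zeta$. Moreover, $\mathcal L(a(0),\theta_0)\le C$, and

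$$D_0:=\|a(0)-\bar a\|\le C\lambda Q^2\sqrt{n/N}.$$

Consider the initial time interval on which $\mathcal L>2\zeta$ and $\|\theta-\theta_0\|<R$. On this interval, (A1) gives

$$\dot a^\top(a-\bar a)\le\zeta-\mathcal L\le-\mathcal L/2\le-\zeta.$$

Thus $\|a-\bar a\|\le D_0$, and the interval has length at most $D_0^2/(2\zeta)<1$. The same inequality shows that the speed $v:=\|(\dot a,\dot\theta)\|$ is at least $\mathcal L/(2D_0)$. By (1),

$$-\frac d{dt}\ln\mathcal L=\frac{v^2}{\mathcal L}\ge\frac v{2D_0}.$$

Integrating and using $N\ge Q^{40}n^2$, we obtain

$$\int v\,dt\le2D_0\ln\frac C{2\zeta}\le CQ^4\sqrt{n/N}<R.$$

The interval therefore ends because the loss reaches $2\zeta$, and this happens before time $1$. By (1), the loss never increases afterward. ∎
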